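# On the Exact Approximation Ratio of Greedy Low Rank Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case approximation ratio of GECO, the fully corrective greedy method for rank constrained maximization, in the limit of large restricted condition number $\kappa$. After $k=x\kappa r$ iterations, its ratio against the best rank $r$ matrix is the number $\rho$ satisfying $x=-2\ln(1-\sqrt\rho)-2\sqrt\rho$. This exceeds the known guarantee $1-e^{-x/2}$. It is smaller than the guarantee $1-e^{-x}$ stated by Khanna, Elenberg, Dimakis and Negahban, which is therefore false. For their other algorithm, which adds the atom of largest gain, we prove $1-e^{-x}$ under rank two smoothness and show that it is tight for large $\kappa$ and $r$. Under their original assumptions, the two algorithms asymptotically need $2\kappa r\ln(1/\epsilon)$ and $\kappa r\ln(1/\epsilon)$ iterations, respectively, to reach relative error $\epsilon$.

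## 1 Introduction

Many estimation problems ask for a matrix of small rank that maximizes a concave objective:
$$\max_X\ \ell(X)\quad\text{s.t. } \operatorname{rank}(X)\le r .$$
Greedy methods build a solution from $k\ge r$ rank one atoms and refit after each addition. Khanna et al. [6] study two selection rules. Greedy takes the atom that gives the best refitted value. GECO [11] takes the leading singular pair of the gradient, which is much cheaper. The same guarantee, $1-e^{-k/(\kappa r)}$, is stated in [6] for both rules. We ask for the best possible guarantee for each.

### 1.1 Set Function Optimization and Refitting

The analysis of [6] treats the refitted value as a function of the set of atoms, following the weak submodularity approach to sparse regression [3, 4]. Matrices differ from vectors in one respect. If the atoms span a column space $U$ and a row space $V$, refitting annihilates only the block $P_U\nabla\ell\,P_V$ of the gradient. The two off-diagonal blocks survive. As a result, the missing part of a rank $r$ target can have rank $2r$. Greedy can improve both off-diagonal blocks with one atom, whereas GECO may improve only one.

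### 1.2 Informal Result and Related Work

**Theorem 1 (Exact Ratios, Informal).** *Let $x=k/(\kappa r)$ and let $\kappa$ be large. For every $r$, the worst-case ratio of GECO is the solution of $\rho'(x)=1-\sqrt{\rho(x)}$ with $\rho(0)=0$. For large $r$, and with smoothness measured along rank two directions, the worst-case ratio of Greedy is $1-e^{-x}$.*

At $k=\kappa r$ these ratios are approximately $0.488$ and $0.632$.

**Related work:** Shalev-Shwartz, Gonen and Shamir [11] introduced GECO and proved an $O(1/k)$ rate. After [6], Zhang [13] and Axiotis and Sviridenko [2] obtained bounds of the form
$$\ell(X_k)-\ell(0)\ \ge\ \big(1-e^{-k/(2\kappa r)}\big)\big(\ell(X^\star)-\ell(0)\big),$$
with $\kappa$ a rank-restricted condition number. This gives $0.393$ at $k=\kappa r$. Our bound is larger for every $k$, and our examples show that the factor $2$ in the exponent is necessary.

For sparse vectors, an example of Foster, Karloff and Thaler [5] uses distracting coordinates to delay forward selection. It shows that a factor linear in $\kappa$ is needed [1, Section 5.1]. Lin, Mirrokni and Woodruff [8] give a conditional barrier of this kind for all efficient algorithms. Neither result determines an approximation curve. Our lower bounds concern the two greedy rules. Methods that discard components can avoid the factor $\ln(1/\epsilon)$ in the rank [9].

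**Our contributions:** We prove a new guarantee for GECO and construct examples that match it. We show that the submodularity ratio bound of [6] fails, and supply a replacement. We then prove guarantees and matching examples for Greedy, which separate the two algorithms by a factor of two.

## 2 Background

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The $i$-th largest singular value is $\sigma_i(\cdot)$, and $P_U$ is the orthogonal projector onto $U$. Constants in $O(\cdot)$ and constants named $C$ or $C'$ are absolute.

**Definition 1 (Restricted Condition Numbers).** Let $\ell:\mathbb R^{n\times d}\to\mathbb R$ be differentiable, and set $\mathcal B(X,Y)=\ell(X)+\langle\nabla\ell(X),Y-X\rangle-\ell(Y)$. We assume that, for some $m>0$,
$$\mathcal B(X,Y)\ge\tfrac m2\|Y-X\|^2\quad\text{whenever } \operatorname{rank}X,\ \operatorname{rank}Y\le k+r .$$
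For $j=1,2$, we let $\kappa_j$ be a constant such that
$$\mathcal B(X,Y)\le\tfrac{\kappa_jm}2\|Y-X\|^2\quad\text{whenever }\operatorname{rank}(Y-X)\le j .$$

The condition number used in [6] is $\kappa_1$. We normalize $m=1$ and $\ell(0)=0$.

**Definition 2 (Approximation Curves).** Let $\rho_G(x)=1-e^{-x}$, and let $\rho_O$ be the inverse of
$$\rho\ \mapsto\ \int_0^\rho\frac{dt}{1-\sqrt t}=-2\ln(1-\sqrt\rho)-2\sqrt\rho .$$

Both curves are increasing and concave. Since $(1-t)/2<1-\sqrt t<1-t$ on $(0,1)$,
$$1-e^{-x/2}<\rho_O(x)<1-e^{-x}\qquad(x>0).$$
Also, $1-\rho_O(x)\sim(2/e)e^{-x/2}$ as $x\to\infty$.

## 3 Setup

An atom is a pair $(u,v)$ of unit vectors. A set $\mathsf S$ of atoms spans a left space $U$ and a right space $V$. Its *core* is the space of matrices satisfying $X=P_UXP_V$. We write $\Pi X=X-P_UXP_V$.

Let $f(\mathsf S)$ be the maximum of $\ell$ over the core. The maximizer is the *iterate*, and its gradient $G$ satisfies $P_UGP_V=0$. We compare with $f^\star=\max_{\operatorname{rank}Y\le r}\ell(Y)$, which we assume is positive.

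### 3.1 Algorithms

Both algorithms start from $\mathsf S_0=\emptyset$, add one atom per iteration, and have a parameter $\tau\in(0,1]$.

- **Greedy** adds an atom $a$ whose gain $f(\mathsf S\cup\{a\})-f(\mathsf S)$ is at least $\tau$ times the best possible gain.
- **GECO** adds an atom satisfying $u^\top Gv\ge\tau\|G\|_2$.

**Remark 1.** In [6], the GECO rule is displayed with a restriction to atoms orthogonal to the earlier ones, and this restriction is described as redundant. It is not redundant in general. We use the unrestricted rule of [2, 11]. The two rules coincide on our examples, so the lower bound covers both.

## 4 Analysis

The submodularity ratio of two sets $\mathsf L,\mathsf S$ is
$$\frac{\sum_{a\in\mathsf S}[f(\mathsf L\cup\{a\})-f(\mathsf L)]}{f(\mathsf L\cup\mathsf S)-f(\mathsf L)} .$$
Theorem 2 of [6] bounds it below by $1/\kappa_1$ for orthogonalized atoms. To obtain a valid inequality, the atoms have to be chosen with more care.

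**Theorem 2.** *(a) The submodularity ratio of orthogonal atoms can be zero when $\kappa_1=\kappa_2=1$.*

*(b) For every $\mathsf L$ with $|\mathsf L|\le k$, there is a set $\mathsf S$ of at most $r$ atoms with*
$$\sum_{a\in\mathsf S}[f(\mathsf L\cup\{a\})-f(\mathsf L)]\ge\frac{f^\star-f(\mathsf L)}{\kappa_2}.$$

The proof of (b) splits the missing part of the optimum into $r$ orthogonal pieces of rank at most two. All proofs are in the supplement.

### 4.1 Greedy Improvement

**Theorem 3.** *Every run of Greedy satisfies both*
$$\frac{f(\mathsf S_k)}{f^\star}\ge\rho_G\Big(\frac{\tau k}{\kappa_2r}\Big)\qquad\text{and}\qquad\frac{f(\mathsf S_k)}{f^\star}\ge1-C\exp\Big(-\frac{\tau k}{\kappa_1r+1}\Big).$$

The first bound follows from Theorem 2. The second uses only the assumptions of [6]. Its proof samples the new left and right vectors independently, so that their curvature costs add without a cross term.

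### 4.2 GECO Improvement

**Theorem 4.** *Every run of GECO satisfies*
$$\frac{f(\mathsf S_k)}{f^\star}\ge\rho_O\Big(\frac{\tau^2k}{\kappa_1r}\Big).$$

The proof bounds how far the singular values of the iterate can rise when one adds a matrix with zero core block.

## 5 Lower Bounds

We now show that neither curve can be improved.

**Theorem 5.** *Let $1/\delta$ be a sufficiently large integer, and let $\kappa\ge\delta^{-60}$, $k\ge1$ and $\tau\in(0,1]$. In each case below there is a globally $1$-strongly concave objective, satisfying Definition 1 with $\kappa_1=\kappa_2=\kappa$, and a run with the stated property.*

*(a) For every $r\ge1$, GECO has*
$$1-\frac{f(\mathsf S_k)}{f^\star}\ge(1-C\delta)\Big[1-\rho_O\Big((1+C\delta)\frac{\tau^2k}{\kappa r}\Big)\Big].$$

*(b) For every $r\ge\delta^{-2}$, Greedy has*
$$1-\frac{f(\mathsf S_k)}{f^\star}\ge(1-C\delta)\Big[1-\rho_G\Big((1+C\delta)\frac{\tau k}{\kappa r}\Big)\Big].$$

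*When $\tau=1$, these inequalities hold for every run.*

The objective is a smoothed minimum of concave pieces, one for each phase of the run. During a phase, the algorithm spends its iterations on decoy coordinates of curvature close to $\kappa$. When these are exhausted, the iterate moves a short distance toward the target and a new set of decoys becomes attractive.

**Remark 2.** Take $r=\tau=1$ and $k=\kappa$ large. Then GECO attains less than $0.49f^\star$, whereas Theorem 4 of [6] asserts at least $(1-1/e)f^\star$. The proof there omits the off-diagonal blocks discussed in Section 1.1.

**Remark 3.** The threshold on $\kappa$ does not depend on $k$ or $r$. Under the assumptions of [6], the worst-case number of iterations needed to reach $(1-\epsilon)f^\star$ is therefore
$$(2+o(1))\frac{\kappa r}{\tau^2}\ln\frac1\epsilon\ \text{ for GECO},\qquad(1+o(1))\frac{\kappa r}{\tau}\ln\frac1\epsilon\ \text{ for Greedy}.$$
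Here $\kappa$ and $1/\epsilon$, and for Greedy also $r$, tend to infinity at arbitrary rates. Some condition on $r$ is necessary, because exact Greedy solves the case $r=1$ in one step.

## 6 Conclusion

For large condition numbers, we have found the exact ratio of GECO under the assumptions of [6], and that of Greedy for large $r$ under rank two smoothness. With rank one smoothness alone, we obtain the sharp exponent for Greedy, but do not decide whether the prefactor $C$ in Theorem 3 can be removed. Our examples are not quadratic, and we have not optimized their threshold on $\kappa$. They leave room for better bounds for least squares and for small condition numbers.

## A Supplement

In Sections A.1–A.3, $X$ is the current iterate, $G$ is its gradient, and $Y$ is an optimal matrix of rank at most $r$.

### A.1 Proof of Theorem 2

(a) Take $\ell(X)=X_{12}-\frac12\|X\|^2$, $\mathsf L=\emptyset$ and $\mathsf S=\{(e_1,e_1),(e_2,e_2)\}$. Each atom has value $0$, while $f(\mathsf S)=1/2$.

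(b) Choose an orthonormal basis $(x_a)$ of the column space of $Y$ that diagonalizes the form $x^\top P_Ux$. Put $y_a=Y^\top x_a$ and $R_a=\Pi(x_ay_a^\top)$. Then $\Pi Y=\sum_aR_a$. For $a\ne a'$,
$$\langle R_a,R_{a'}\rangle=(x_a^\top x_{a'})(y_a^\top y_{a'})-(x_a^\top P_Ux_{a'})(y_a^\top P_Vy_{a'})=0 .$$
Omitting zero pieces, strong concavity gives
$$f^\star-\ell(X)\le\langle G,\Pi Y\rangle-\tfrac12\|\Pi Y\|^2\le\sum_a\frac{\langle G,R_a\rangle^2}{2\|R_a\|^2}.$$
Each $R_a$ has rank at most two and lies in the core obtained by adding $(x_a,y_a/\|y_a\|)$. A line search along $R_a$ shows that this atom gains at least $\langle G,R_a\rangle^2/(2\kappa_2\|R_a\|^2)$. ∎

### A.2 Proofs for greedy improvement

Write $\kappa=\kappa_1$. Let $\lambda_i$ be the nonzero singular values of $Y$, and set
$$\chi(s)=\frac1r\sum_i\min(s/\lambda_i,\lambda_i/s)\le1 .$$

**Lemma 1.** *Suppose $D=f^\star-\ell(X)>0$. Let $\gamma$ be the best gain of one atom, and let $\sigma=\sqrt{2\kappa\gamma}$. Then*
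$$D\le(\kappa r+1)\,\gamma\,(1+C\chi(\sigma)).$$

*Proof.* A line search along the leading singular pair shows that $0<\|G\|_2\le\sigma$. Restrict $\ell$ to matrices with columns in $U+\operatorname{col}Y$ and rows in $V+\operatorname{row}Y$. These have rank at most $k+r$, so the restriction is $1$-strongly concave.

Define $\varphi(\Delta)=\max_K\ell(K+\Delta)-\ell(X)$, where $K$ ranges over the core. Let $G_\Delta$ be the gradient of $\ell$ at the maximizing point. Its core block is zero, so
$$\begin{aligned}\varphi(\Delta+E)&\le\varphi(\Delta)+\langle G_\Delta,E\rangle-\tfrac12\|\Pi E\|^2&&\text{for all }E,\\ \varphi(\Delta+E)&\ge\varphi(\Delta)+\langle G_\Delta,E\rangle-\tfrac\kappa2\|E\|^2&&\text{if }\operatorname{rank}E\le1 .\end{aligned}\tag{1}$$
In particular $h=\varphi+\frac12\|\Pi(\cdot)\|^2$ is concave, is invariant under adding core matrices, and vanishes at $0$.

We use Maurey's sampling argument [10]. From the SVD of any $E$, sample a rank one matrix $\hat E$ with mean $E$ and norm $\|E\|_*$. By (1),
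$$\mathbb E\,\varphi(\Delta+\hat E)\ge\varphi(\Delta+E)+\tfrac12\|\Pi E\|^2-\tfrac\kappa2\|E\|_*^2.\tag{2}$$

Split $\Pi Y=A+B+W$, where $A=P_UY(I-P_V)$ and $B=(I-P_U)YP_V$. Put
$$\mu=(\|A\|_*^2+\|B\|_*^2)^{1/2},\qquad t=\min\{1,\sigma/(\kappa\mu)\},\qquad\Delta_0=t(A+B).$$
One new atom brings $t(\hat A+\hat B)$ into the core: take the left vector of $\hat B$ and the right vector of $\hat A$. Applying (2) twice, to independent samples, gives
$$h(\Delta_0)\le\gamma+\tfrac\kappa2t^2\mu^2\le\min\{\sigma^2/\kappa,\ t(\gamma+\sigma\mu)\}.$$

By concavity and (1), every $\Delta$ satisfies $h(\Delta)\ge\mathbb E\,\varphi(\hat\Delta)\ge-\sigma\|\Delta\|_*-\frac\kappa2\|\Delta\|_*^2$. Hence $h(\Delta_0)-h(\Delta_0+E)\le9\sigma^2/\kappa$ for every rank one $E$ of norm $\sigma/\kappa$. A supergradient of $h$ at $\Delta_0$ therefore has operator norm at most $\omega=9\sigma$. It follows that
$$t\,h(Y)\le h(\Delta_0+tW)\le t(\gamma+\sigma\mu+\omega\|W\|_*).$$
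Since $\varphi(Y)\ge D$, we obtain
$$D-\gamma\le\sigma\mu+\omega\|W\|_*-\tfrac12\|\Pi Y\|^2 .$$

By duality of norms, $\sigma\mu+\omega\|W\|_*=\langle Q,Y\rangle$ for some $Q$ with zero core block whose other blocks have operator norms at most $\alpha,\beta,\omega$, where $\alpha^2+\beta^2\le\sigma^2$. Let $K=P_UYP_V$ and $\xi_i=\sigma_i(K)$. Removing the first $i-1$ singular components of $K$ shows that
$$\sigma_i(K+Q)\le F_i:=\left\|\begin{pmatrix}\xi_i&\alpha\\ \beta&\omega\end{pmatrix}\right\|_2 .$$
Von Neumann's trace inequality gives
$$2(D-\gamma)\le2\langle K+Q,Y\rangle-\|Y\|^2-\|K\|^2\le\sum_iT_i,\qquad T_i=F_i^2-\xi_i^2-(F_i-\lambda_i)^2 .$$

Since $F_i\le\xi_i+10\sigma$, we have $T_i\le20\sigma\lambda_i$. For a bound at large $\lambda_i$, suppose $\lambda_i\ge36\sigma$ and $T_i>0$. As $F_i^2-\xi_i^2\le82\sigma^2$, this forces $F_i\ge\lambda_i/2\ge2\omega$. The characteristic equation reads
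$$(F_i^2-\xi_i^2)(F_i^2-\omega^2)=(\alpha^2+\beta^2)F_i^2+2\xi_i\omega\alpha\beta-\alpha^2\beta^2\le\sigma^2F_i(F_i+\omega).$$
Thus $T_i\le\sigma^2(1+36\sigma/\lambda_i)$. In all cases, $T_i\le\sigma^2(1+C\min(\sigma/\lambda_i,\lambda_i/\sigma))$. Summing proves the lemma. ∎

#### A.2.1 Proof of Theorem 3

By Theorem 2(b), a positive gap shrinks by the factor $1-\tau/(\kappa_2r)$ in each iteration. This gives the first bound.

For the second, we may assume that the final gap $D_k$ is positive. Put $R=\kappa r+1$ and $s=\sqrt{2\kappa D/R}$. If $\sigma\ge s$, then $\gamma\ge D/R$. Otherwise Lemma 1 gives $s/\sqrt{1+C}\le\sigma<s$, so $\chi(\sigma)=O(\chi(s))$. In both cases,
$$\gamma\ge\frac{D}{R(1+C'\chi(s))}.$$
Thus $z=\ln s^2$ decreases by at least $\Delta z=\tau/(R(1+C'\chi(s)))\le1$, and
$$\frac\tau R\le\int_{z-\Delta z}^{z}\big(1+2C'\chi(e^{t/2})\big)\,dt .$$
These intervals do not overlap, and $\int_{\mathbb R}\chi(e^{t/2})\,dt\le4$. Summing over the iterations yields $\tau k/R\le\ln(f^\star/D_k)+8C'$. ∎

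### A.3 Proofs for GECO improvement

The next lemma is in the spirit of eigenvalue bounds for off-diagonal perturbations [7]. Here only one block of the perturbation vanishes.

**Lemma 2.** *Suppose $X=P_UXP_V$, $P_UGP_V=0$ and $\sigma=\|G\|_2$. Then for every $i$,*
$$\sigma_i(X+G)^2\le\sigma_i(X)\,\sigma_i(X+G)+\sigma^2 .$$

*Proof.* Assume $\sigma>0$. Let $\tilde G=\left(\begin{smallmatrix}0&G\\ G^\top&0\end{smallmatrix}\right)$, define $\tilde X$ likewise, and let $P=P_U\oplus P_V$. For a vector $z$, put $z_1=Pz$ and $z_2=z-z_1$.

Fix $\lambda\ge\sigma$ and set $\alpha=\sigma/\lambda$. Both $(\alpha z_1+z_2)^\top\tilde G(\alpha z_1+z_2)$ and $2\alpha z_1^\top\tilde Gz_2$ are at most $\sigma(\alpha^2\|z_1\|^2+\|z_2\|^2)$. Add $1/\alpha-1$ times the second inequality to the first. Since $z_1^\top\tilde Gz_1=0$, this gives
$$\tilde X+\tilde G\ \preceq\ \tilde X+\frac{\sigma^2}\lambda P+\lambda(I-P).$$
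Now let $\lambda$ be the positive root of $\lambda=\sigma_i(X)+\sigma^2/\lambda$. The right side has at most $i-1$ eigenvalues above $\lambda$. Hence $\sigma_i(X+G)\le\lambda$, which implies the claim. ∎

#### A.3.1 Proof of Theorem 4

Replacing $\ell(X)$ by $c^2\ell(X/c)$, we may assume $f^\star=1/2$. Write $\ell(X)=q^2/2$, and suppose $q<1$. Strong concavity between $X$ and $0$ gives $\xi:=\|X\|\le q$.

Let $N^2=\sum_{i\le r}\sigma_i(X+G)^2$. Strong concavity between $X$ and $Y$ gives
$$1\le q^2-\xi^2+2\langle X+G,Y\rangle-\|Y\|^2\le q^2-\xi^2+N^2 .$$
So $N\ge N_0:=\sqrt{1-q^2+\xi^2}$. Note that $\xi/N_0\le q$. Summing Lemma 2 over $i\le r$ and applying Cauchy–Schwarz, we get
$$r\|G\|_2^2\ge N(N-\xi)\ge N_0(N_0-\xi)=\frac{1-q^2}{1+\xi/N_0}\ge1-q .$$

A line search along the selected atom gains at least $\tau^2\|G\|_2^2/(2\kappa_1)$. The ratios $\rho_j=f(\mathsf S_j)/f^\star$ therefore satisfy
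$$\rho_{j+1}-\rho_j\ge\frac{\tau^2}{\kappa_1r}(1-\sqrt{\rho_j}).$$
While the ratio stays below $1$, each iteration increases $\int_0^{\rho_j}dt/(1-\sqrt t)$ by at least $\tau^2/(\kappa_1r)$. ∎

### A.4 Proof of Theorem 5

We treat the two algorithms together. We prescribe the iterates and gradients, build an objective that realizes them, verify the selections, and count the iterations.

#### A.4.1 A smoothed minimum

The following is a form of the interpolation construction of [12].

**Lemma 3.** *Let $A_0,\dots,A_N$ be affine functions with slopes $\zeta_i$, and let $\beta>0$. Minimizing over probability vectors $\lambda$, define*
$$\Phi(z)=\min_\lambda\Big\{\sum_i\lambda_iA_i(z)-\frac1{2\beta}\Big(\sum_i\lambda_i\|\zeta_i\|^2-\Big\|\sum_i\lambda_i\zeta_i\Big\|^2\Big)\Big\}.$$

*(a) $\Phi$ is concave. Its gradient is $\beta$-Lipschitz and lies in the convex hull of the $\zeta_i$.*

*(b) For every vector $\zeta$, we have $\min_i\big(A_i-\|\zeta_i-\zeta\|^2/(2\beta)\big)\le\Phi\le\min_iA_i$.*

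*(c) If $A_j(z)-A_i(z)\ge\|\zeta_i-\zeta_j\|^2/(2\beta)$ for all $j$, then $\Phi(z)=A_i(z)$ and $\nabla\Phi(z)=\zeta_i$.*

*Proof.* Grouping by $\zeta=\sum_i\lambda_i\zeta_i$ gives $\Phi(z)=\min_\zeta\{\langle\zeta,z\rangle+\Gamma(\zeta)\}$, where $\Gamma$ is closed and $1/\beta$-strongly convex on the hull. Conjugate duality gives (a). The subtracted term is a multiple of a variance, which is at most the second moment about any point and vanishes at the vertices. This gives (b). Finally, the objective is convex in $\lambda$, and the hypothesis of (c) is its optimality condition at the $i$-th vertex. ∎

#### A.4.2 The schedule

Set
$$\eta=\delta^{14},\qquad\nu=\delta^{-13},\qquad N=k+5,\qquad s_i=e^{-\eta(i-3)}\quad(i\in\mathbb Z).$$
In this subsection coordinates are indexed by $0,\dots,N+1$. Let $E_i=e_ie_i^\top$ and $p=\frac12(e_0+e_1+e_2+e_3)$. We write $y_{\le i}$ and $y_{>i}$ for truncations of a vector $y$. A hat now denotes normalization.

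Choose a nonnegative unit vector $y$, with $y_{\le3}$ a multiple of $p$, according to the first row of this table. The other rows are definitions.

| | GECO | Greedy |
|---|---|---|
| $\lVert y_{\le i}\rVert^2$, for $3\le i\le N$ | $1/(1+s_i)$ | $1-s_i$ |
| $Y$ | $yy^\top$ | $py^\top$ |
| $B_i$, for $3\le i\le N$ | $(1-s_i^2)\,y_{\le i}y_{\le i}^\top$ | $p\,y_{\le i}^\top$ |
| $H_i/h_i$, for $5\le i\le N$ | $\hat y_{\le i-2}\hat y_{>i}^\top+\hat y_{>i}\hat y_{\le i-2}^\top$ | $p\,\hat y_{>i}^\top$ |
| $g(s)$ | $2s/(1+s)$ | $s$ |

Here $h_i=(1+5\delta)\sqrt{s_i}$ for $i\ge5$. For $0\le i\le4$, set $h_i=8$ and obtain $H_i$ from $8Y$ by zeroing columns $0,\dots,4$ and rows $i-1,i$. Set $B_i=0$ for all $i\le3$, and put $\phi_i=\frac12\|B_i\|^2$. Thus $2\phi_i$ equals $(1-s_i)_+^2$ for GECO and $(1-s_i)_+$ for Greedy.

Direct substitution gives four facts.

- **(F1)** For $i\le j$, we have $\langle B_i,B_j\rangle\ge\|B_i\|^2$, and so $\frac12\|B_j-B_i\|^2\le\phi_j-\phi_i\le s_i-s_j$.
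- **(F2)** $\phi_i-\frac12\|Y-B_i\|^2=\langle B_i,Y\rangle-\frac12\ge\frac12-g(s_i)$. In particular, $\|Y-B_i\|^2\le4s_i$.
- **(F3)** $H_i$ has rank at most two and $\|H_i\|_2\le h_i$. Moreover $\langle H_i,Y\rangle\ge(1+5\delta)e^{-\eta}g(s_i)$ for $i\ge5$, and $\langle H_i,Y\rangle\ge2$ for $i\le4$.
- **(F4)** $H_i$ vanishes on $\{0,\dots,i\}^2$ and in rows and columns $i-1,i$. For Greedy, it vanishes in all columns $0,\dots,i$.

Let $\bar B_i$ and $\bar\phi_i$ be the averages of $B_{i-l}$ and $\phi_{i-l}$ over $l=2,\dots,\nu+1$. For $0\le i\le N$, define
$$D_i=\delta^9s_i\sum_{0\le l<i}s_l^{-1/2}E_l,\qquad M_i=\bar B_i+D_i,$$
$$w_i=(1+2\delta)h_i,\qquad G_i=H_i+w_iE_i+\delta\sum_{i<l\le N}\sqrt{s_l}\,E_l,$$
$$a_i=\bar\phi_i+\delta(s_0-s_i),\qquad\gamma_i=\bar\phi_{i+1}-\bar\phi_i,\qquad a_\star=\tfrac12+\delta s_0,$$
$$q_i(X)=a_i+\langle G_i,X\rangle-\tfrac12\|X-M_i\|^2 .$$
Phase $i$ will begin at $M_i$ with value $a_i$, and its decoys will be worth at most $\gamma_i$. Note that $M_0=0$, $a_0=0$, and $\gamma_i=0$ for $i\le4$. All the matrices are entrywise nonnegative, and $\langle G_j,M_i\rangle=0$ for $i\le j$. Also,
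$$G_i-w_iE_i\ \text{ vanishes in row and column }i,\qquad\|G_i-w_iE_i\|_2<w_i.\tag{3}$$

**Lemma 4.** *For distinct $i,j\in\{0,\dots,N\}$,*
$$\|M_i-Y\|^2=O(s_i),\qquad q_i(Y)\ge a_\star+\delta s_i,\qquad q_j(M_i)\ge a_i+\gamma_i+\eta^2\max(s_i,s_j).$$

*Proof.* A geometric sum gives $\|D_i\|^2\le\delta^4s_i$. Together with (F2), this proves the first claim.

Let $\tilde q_i$ be $q_i$ with $H_i$ in place of $G_i$. On nonnegative matrices, $q_i\ge\tilde q_i$. By (F2), convexity of the squared norm, and the inequality $g(cs)\le cg(s)$ for $c\ge1$,
$$\tilde q_i(Y)\ge a_\star-\delta s_i+\langle H_i,Y\rangle-e^{\delta+\eta}g(s_i)-O(\delta^2s_i)\ge a_\star+\delta s_i .$$
The last step uses (F3), together with $g(s_i)\ge s_i$ when $i\ge5$. This proves the second claim.

For the third claim, take $i<j$ and put $\Delta=s_i-s_j\ge\eta s_i/2$. By (F1), the quantities $\bar\phi_j-\bar\phi_i$, $\gamma_i$ and $\gamma_j$ are all $O(\Delta)$, and
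$$\tfrac12\|\bar B_j-\bar B_{i+1}\|^2\le\bar\phi_j-\bar\phi_{i+1},\qquad\|\bar B_{i+1}-\bar B_i\|^2=\frac{\|B_{i-1}-B_{i-1-\nu}\|^2}{\nu^2}\le\frac{2\gamma_i}\nu .$$
Furthermore,
$$\|D_j-D_i\|^2=\delta^{18}\Big(\Delta^2\sum_{0\le l<i}s_l^{-1}+s_j^2\sum_{i\le l<j}s_l^{-1}\Big)\le3\delta^4\Delta .$$
Hence $\frac12\|M_j-M_i\|^2\le\bar\phi_j-\bar\phi_{i+1}+O(\delta^2\Delta)$, and so $q_j(M_i)\ge a_i+\gamma_i+\delta\Delta/2$.

It remains to bound $q_i(M_j)$. If $s_j\ge\delta^3s_i$, then
$$\langle G_i,M_j\rangle\ge\langle G_i,D_j\rangle\ge\delta^{10}(j-i)s_j\ge\Delta/\delta .$$
Therefore $q_i(M_j)-a_j-\gamma_j\ge\Delta/\delta-O(\Delta)\ge\Delta$. If instead $s_j<\delta^3s_i$, then
$$q_i(M_j)\ge\tilde q_i(Y)-O(\sqrt{s_is_j})\ge a_\star+\delta s_i/2,$$
while $a_j+\gamma_j\le a_\star$. Each of the three margins is at least $\eta^2s_i$. ∎

#### A.4.3 The objective

Set $(b,\theta)=(1,\tau^2)$ for GECO and $(b,\theta)=(1/\delta,\tau)$ for Greedy. Let $L=(1-\delta)\kappa$ and $\beta=\eta^{-4}$. For each $i$, introduce a set $\mathsf J_i$ of new *decoy* coordinates, with
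$$|\mathsf J_i|=\Big\lfloor\frac{2Lb\gamma_i}{\theta(1+2\delta)^2w_i^2}\Big\rfloor .$$
Give them distinct weights $c_l$ between $(1+\delta)\sqrt\theta\,w_i$ and $(1+2\delta)\sqrt\theta\,w_i$. Define the concave functions
$$\psi_l(t)=\begin{cases}c_lt,&t\le0,\\ c_lt-Lt^2/2,&0\le t\le c_l/L,\\ c_l^2/(2L),&t\ge c_l/L.\end{cases}$$

A *copy* is the space $(\mathbb R^{N+2}\otimes\mathbb R^b)\oplus\bigoplus_i\mathbb R^{\mathsf J_i}$. For a matrix $X$ on a copy, let $\bar X$ be the $(N+2)\times(N+2)$ matrix of traces of its $b\times b$ blocks, each divided by $b$. Put
$$T(X)=(\bar X,t_0,\dots,t_N),\qquad t_i=\frac1{b\sqrt{s_i}}\sum_{l\in\mathsf J_i}\psi_l(X_{ll}).$$
The size of $\mathsf J_i$ ensures that $\sqrt{s_i}\,t_i\le\gamma_i$.

Apply Lemma 3 to the affine functions
$$A_i(Z,t)=q_i(Z)+\tfrac12\|Z\|^2+\sqrt{s_i}\,t_i .$$
Their slopes are $\zeta_i=(M_i+G_i,\sqrt{s_i}\,e_i)$. By Lemma 4,
$$\|\zeta_i-(Y,0)\|^2=O(s_i+\delta^2s_i/\eta)\le s_i/\eta.\tag{4}$$

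Take the direct sum of $R=\lfloor r/b\rfloor$ copies, and let $X_c$ be the diagonal block of $X$ on copy $c$. Let $\mathcal A$ be the algebra of block diagonal matrices that have the form $(Z\otimes I_b)\oplus(\text{diagonal})$ on each copy. Let $\mathcal P$ be the orthogonal projection onto $\mathcal A$. Our objective is
$$\ell(X)=\sum_{c=1}^R\alpha_c^2\,b\,\Phi\big(T(X_c/\alpha_c)\big)-\frac12\|X\|^2-\frac L2\|X-\mathcal PX\|^2.\tag{5}$$
The scales $\alpha_c\in[1,1+\delta]$ serve only to break ties. We describe each copy at scale $1$. Restoring the scale multiplies its iterates and gradients by $\alpha_c$, and its values by $\alpha_c^2$.

*Curvature.* By Lemma 3(a), $0\le\partial\Phi/\partial t_i\le\sqrt{s_i}$. Since each $t_i$ is concave, $\ell$ is globally $1$-strongly concave.

On a copy, a matrix $E$ of rank at most two satisfies
$$\|T(X+E)-T(X)\|^2\le\|E\|^2+4\|E\|_*^2\le9\|E\|^2,$$
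because $c_l\le2\sqrt{s_i}$ for $l\in\mathsf J_i$. The functions $\psi_l$ have curvature at most $L$ and act on entries orthogonal to the range of $I-\mathcal P$. Summing over the copies, the rank two smoothness constant is at most $L+1+9b\beta\le\kappa$.

*The target.* Lemma 3(b), Lemma 4 and (4) give $\Phi(Y,0)\ge a_\star+\frac12$. The matrix $\bigoplus_c\alpha_cY\otimes I_b$ has rank $bR\le r$. Therefore
$$\max_{\operatorname{rank}X\le r}\ell(X)\ge ba_\star\sum_c\alpha_c^2.\tag{6}$$

#### A.4.4 The iterates

The *prescribed order* within a copy is as follows. In phase $i$, add the atoms $(e_l,e_l)$ for $l\in\mathsf J_i$, by decreasing weight. Then add the atoms $(e_i\otimes\xi,\,e_i\otimes\xi)$, with $\xi$ running through any orthonormal basis of $\mathbb R^b$. Then begin phase $i+1$.

Suppose every copy has followed its prescribed order so far, so that $U=V$. Consider a copy in phase $i$ that has taken decoys $\mathsf K\subseteq\mathsf J_i$ and a subspace $e_i\otimes W$, where $j=\dim W<b$. Put $x_j=w_i/(1+L(1-j/b))$ and
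$$X^\circ=\big(M_i\otimes I_b+x_jE_i\otimes P_W\big)\oplus\sum_{l\in\mathsf K}\frac{c_l}{L+1}E_l .$$

Here $\bar X^\circ$ is within $bw_i/L=O(\delta^{59}\sqrt{s_i})$ of $M_i$, and $t_{i'}=0$ for $i'\ne i$. Let $s=\max(s_i,s_{i'})$. At $T(X^\circ)$, Lemma 4 and (4) give
$$A_{i'}-A_i\ge\eta^2s-O(\delta^{52}s)\ge2\eta^3s\ge\frac{\|\zeta_i-\zeta_{i'}\|^2}{2\beta}.$$
So $\Phi$ agrees with $A_i$ in value and gradient at that point. At the direct sum of the matrices $X^\circ$, the gradient of $\ell$ is therefore block diagonal, with blocks
$$\Big(G_i\otimes I_b-x_jE_i\otimes\big((L+1)P_W-\tfrac{Lj}bI_b\big)\Big)\oplus\sum_{l\in\mathsf J_i\setminus\mathsf K}c_lE_l.\tag{7}$$
This gradient vanishes on the core, so we have identified the iterate. For Greedy, (F4) gives the stronger identity $\nabla\ell\,P_V=0$.

A copy has value $ba_i$ at the start of phase $i$. In particular $\ell(0)=0$. By monotonicity, its value is at most $ba_{i+1}$ throughout phase $i$.

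#### A.4.5 The selections

We show that each iteration advances one copy in its prescribed order. The singular values and scores of prescribed steps, computed below, take finitely many positive values. Choose the $\alpha_c$ so that these never tie across copies.

*GECO.* Here $b=1$ and $j=0$. By (3) and (7), the leading singular pair of a copy belongs either to its heaviest remaining decoy or to $e_i$. If $\tau=1$, every decoy weight exceeds $w_i$. The leading pair overall is then a prescribed step, and it is unique up to sign. If $\tau<1$, advance the copy containing the leading pair. This is admissible because $c_l\ge\tau w_i$.

*Greedy.* In (5), replace $\Phi$ by $A_i$ on each copy with $j<b-1$, and by $A_{i+1}$ on each copy with $j=b-1$. This gives an upper bound on $\ell$ of the form
$$\ell^+(X)=\Lambda(\mathcal PX)-\tfrac{L+1}2\|X\|^2,$$
where $\Lambda$ is convex on $\mathcal A$. Write $\Lambda^*$ for its conjugate. For a projector $P$, let
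$$F(P)=\max_{X=XP}\ell^+(X)=\sup_{A\in\mathcal A}\Big\{\frac{\langle A^\top A,P\rangle}{2(L+1)}-\Lambda^*(A)\Big\}.\tag{8}$$
For a unit vector $v\perp V$, call $F(P_V+vv^\top)-F(P_V)$ its *score*. Any atom that enlarges the right space to $V+\operatorname{span}(v)$ has refitted value at most $F(P_V+vv^\top)$.

The last expression in (8) is convex in $P$ and depends only on $\mathcal PP$. Split $v$ into its decoy coordinates and its components $z\otimes\xi$, where in each copy $\xi$ runs over an orthonormal basis adapted to $W$. These components are orthogonal to $V$, and $\mathcal P$ annihilates their cross products. Thus the score of $v$ is at most a weighted average of the scores of its normalized components. It suffices to compute those.

A remaining decoy has score $c_l^2/(2(L+1))$ if $\psi_l$ occurs in $\ell^+$, and score zero otherwise.

For a component $z\otimes\xi$, the unit vector $z$ is supported on indices at least $i$. Let $Z$ be the matrix slope of the affine function used on this copy. Put $\mu=L/(b(L+1))$ and $\pi=1/(1-\mu j)$. The tensor block contributes
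$$\frac b{2L}\operatorname{tr}\big(Z(I-\mu\Omega)^{-1}Z^\top\big)$$
to (8), up to a constant, where $\Omega=b\bar P$. Currently $\Omega=\operatorname{diag}(b,\dots,b,j,0,\dots,0)$, and the new vector adds $zz^\top$. By (F4), row and column $i$ of $Z$ vanish off the diagonal. The Sherman–Morrison formula therefore gives the score
$$\frac1{2(L+1)}\cdot\frac{\pi^2z_i^2\|Ze_i\|^2+\|Zz_{>i}\|^2}{(1-\mu\pi)z_i^2+(1-\mu)\|z_{>i}\|^2}.\tag{9}$$
This is a weighted average of its values at $e_i$ and at $\hat z_{>i}$. There are two cases.

- If $j<b-1$, then $Ze_i=w_ie_i$, while $\|Z\hat z_{>i}\|<w_i$ by (3). So (9) is maximized only at $z=\pm e_i$, and its maximum increases with $j$. At $j=0$ the maximum is $w_i^2/(2(L+1)(1-\mu))$. Since $\mu<\delta$, each remaining decoy of this phase scores more than $\tau$ times this value.
- If $j=b-1$, then $Ze_i=\delta^9s_{i+1}s_i^{-1/2}e_i$ and $1-\mu\pi=\pi/(L+1)$. The score at $e_i$ is at least $\delta^{18}s_i/4$. The scores at $\hat z_{>i}$, the decoy scores, and the earlier score at $j=0$ are all $O(s_i/L)$, and so are smaller.

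Consequently, when all copies have $j=0$, the prescribed step in the highest scoring copy is within a factor $\tau$ of the best score. If that step begins a block $e_i\otimes\mathbb R^b$, it has the best score. The remaining steps of the block then also have the best score, since the scores in other copies do not change. By induction, at most one copy has $j>0$. For $\tau=1$, only prescribed right vectors attain the best score.

Finally, these bounds are attained. After a prescribed step, the new iterate satisfies $\ell=\ell^+$ and $\nabla\ell^+\,(P_V+vv^\top)=0$, by Section A.4.4. It is therefore the unique maximizer in (8). When all copies have $j=0$, the same argument shows that $F(P_V)$ is the current value, so the scores of prescribed steps are their true gains. This proves admissibility for every $\tau$.

The unique maximizer maps $v$ to a nonzero multiple of $v$. Attaining its value thus forces the new left space to be $U+\operatorname{span}(v)$. Hence, for $\tau=1$, every run produces the prescribed spaces.

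#### A.4.6 Counting iterations

Let $\rho$ be $\rho_O$ or $\rho_G$, as appropriate, and let $\Psi=\rho^{-1}$. The function $\Psi$ is convex, and $\Psi'(2\phi_i)=1/s_i$ for $i\ge3$.

Suppose a copy has received $n_c$ iterations and is in phase $i$. Then $i\le k<N$. Each completed phase $i'$ took at least $|\mathsf J_{i'}|+1$ iterations, so
$$(1+O(\delta))\frac{\theta n_c}{\kappa b}\ \ge\ \sum_{0\le i'<i}\frac{2\gamma_{i'}}{s_{i'}}\ \ge\ \frac1\nu\sum_{l=2}^{\nu+1}\ \sum_{0\le i'<i}\frac{2(\phi_{i'+1-l}-\phi_{i'-l})}{s_{i'+1-l}}\ \ge\ \Psi(2\phi_{i-\nu-1}).$$

The quantity $1-2\phi_i$ is a concave function of $s_i$ that vanishes at zero. Hence
$$2(a_\star-a_{i+1})\ \ge\ 1-2\phi_i\ \ge\ e^{-2\delta}(1-2\phi_{i-\nu-1})\ \ge\ e^{-2\delta}\Big[1-\rho\Big((1+O(\delta))\frac{\theta n_c}{\kappa b}\Big)\Big].$$

The copy contributes at most $\alpha_c^2ba_{i+1}$ to $f(\mathsf S_k)$. Sum over the copies, using (6), $\sum_cn_c=k$, and the convexity of $1-\rho$. This gives
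$$1-\frac{f(\mathsf S_k)}{f^\star}\ge(1-O(\delta))\Big[1-\rho\Big((1+O(\delta))\frac{\theta k}{\kappa bR}\Big)\Big].$$
For GECO, $bR=r$. For Greedy, $bR\ge(1-\delta)r$ because $r\ge\delta^{-2}$. Theorem 5 follows. ∎
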